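# Adaptive Control of Positive Systems without Excitation: The Robustness Margin and Its Transient Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Bencherki and Rantzer certify an adaptive controller for positive linear systems with linear cost, provided that the data keep the estimation error $\rho$ below roughly $\beta^{-3}$, where $\beta$ bounds the optimal cost. This guarantee is improved in two ways. First, under the same kind of hypothesis, refreshing the gain less often extends it to $\rho\beta<1/2$, with a constant approaching the best dimension-independent one. Second, the hypothesis on the data is removed. Given $\beta$ and a bound on the one-step growth of the state, a model-free policy without excitation has finite $\ell_1$-gain under unmodeled dynamics of per-step gain $\rho$, provided $\rho\beta$ is below a design tolerance. The tolerance can be any number in $(0,1)$, and no controller reaches $\rho\beta=1$ on the whole class, even if it knows the plant. For Stochastic Shortest Path (SSP) flows whose unmodeled dynamics never make the total mass grow, the worst-case cost of learning is determined up to a polynomial factor and a logarithm in the exponent, for fixed $\beta$ and accuracy and small enough $\rho\beta$. The policy solves a nonconvex program at each update, and polynomial running time is not claimed.

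## 1. Introduction

Flows of packets, goods or individuals through a network are described by nonnegative variables, and this structure simplifies control design (Rantzer and Valcher, 2018). For the routing problems of Ohlin et al. (2024a), the optimal cost is linear in the state and is determined by a single vector equation; see also (Li and Bertsekas, 2025).

Bencherki and Rantzer (2024), hereafter [BR], consider these problems with unknown dynamics. Their results assume that the least-squares error stays below $\rho$ from some time on. The assumption calls for excitation and cannot be checked without knowing the plant. In the notation of Section 2, their cost bound also requires
$$2\rho\beta^2+\rho\beta^3\,\big\|A+|B|\bar E\big\|<1 .$$

Worst-case adaptive guarantees without such an assumption exist for other plant classes. Examples are minimax adaptive control (Rantzer, 2021), consistent-model methods (Ho et al., 2021; Ho, 2026), and asymptotically optimal $\ell_1$ adaptive control of scalar plants (Sokolov, 1998, 2021). For fully actuated plants with $n$ states, Chen et al. (2021) obtain a margin of order $n^{-1/2}$ with singly exponential gain. Following Cusumano and Poolla (1988), they also obtain a constant margin with doubly exponential gain. Their large probing inputs are unavailable here, because the input is bounded by the state.

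### 1.1 Contributions and outline of the paper

**Contributions.**

- Under the hypothesis of [BR], Theorem 1 and Corollary 1 give the sharp one-step inequality and a cost bound for all $\rho\beta<1/2$. Proposition 1 shows that this hypothesis alone permits no better dimension-independent bound.
- Theorem 2, the main result, needs no excitation, accurate estimate or initial stabilizing gain. It assumes a nonnegative state, known bounds on the optimal cost and on one-step growth, and a per-step bound on the unmodeled dynamics. It covers the range $\rho\beta<1$. Without exogenous disturbances, its cost per episode can be made to approach the worst-case optimum for the known plant.
- Theorem 3 gives lower bounds for all policies. In particular, for fixed $\beta$ and accuracy, the cost of learning SSP flows with nonincreasing mass in dimension $d$ is polynomial when $\rho\beta=O(d^{-1/2})$. It is superpolynomial when $\rho\beta\gg\sqrt{(\log d)/d}$.

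Several ingredients are borrowed. Theorem 1 combines a simulation-lemma argument (Kearns and Singh, 2002) with slow switching (Morse, 1996). The new policy updates only when an inequality is violated, as in Sokolov's work, and selects an optimistic $Q$-factor, as in (Wen and Van Roy, 2013). Updates are counted by an eluder-type argument (Russo and Van Roy, 2013), strengthened by the tensor-power device of Alon (2003) and Barvinok (2014). The lower bound conceals a linear function by concentration, as in (Singer and Vondrák, 2015).

A similar $d^{-1/2}$ threshold, with exponential lower bounds, is known for misspecified bandits (Lattimore et al., 2020) and for finite-horizon deterministic problems with an action gap (Du et al., 2020). Those results do not address stability, and their hard instances are not constructed within the present plant class.

**Applications.** SSP problems can be written in this class, with the state representing mass on the nonterminal nodes (Ohlin et al., 2024b). As in [BR], the whole state vector is measured. The new policy is an alternative to $\epsilon$-greedy exploration, whose improvement is listed there as future work.

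**Outline.** Section 2 describes the problem and the policy. Section 3 states the supporting lemmas and the performance bounds. Section 4 evaluates the margins on an example, and Section 5 concludes. Proofs are in the appendix.

### 1.2 Notation

Inequalities, absolute values and minima of families of vectors are entrywise. For a vector $a$, the scalar $\min\{a,0\}$ is the least of zero and the entries of $a$. We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, $\mathbf 1$ for a vector of ones, and $e_j$ for a unit vector. Logarithms are natural.

## 2. Problem setup

Partition $u\in\mathbb R^m$ into blocks $u_i\in\mathbb R^{m_i}$, $i=1,\dots,n$, and partition $B$ and $r$ accordingly. Let $E\in\mathbb R_+^{n\times n}$ have rows $E_i^\top$, and let $\bar E$ repeat the $i$-th row $m_i$ times. The problem is
$$
\begin{aligned}
\text{minimize}\quad&\sum_{t=0}^\infty \ell(t),\qquad \ell(t)\triangleq s^\top x(t)+r^\top u(t),\\
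\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t),\quad x(0)=x_0,\quad z(t)\triangleq(x(t),u(t))\in\mathcal Z,
\end{aligned}\tag{1}
$$
where $\mathcal Z\triangleq\{(x,u)\ge0:\mathbf 1^\top u_i\le E_i^\top x\text{ for all }i\}$. The data $E$, $s>0$ and $r\ge0$ are known. We scale the cost so that $\min_i s_i=1$, and put $c\triangleq(s,r)$. Policies are causal and satisfy $z(t)\in\mathcal Z$.

Let $\mathcal K$ be the finite set of gains in which each block $K_i$ is zero or has $E_i^\top$ as its only nonzero row. Write $M_K\triangleq A+BK$ and $c_K\triangleq s+K^\top r\ge\mathbf 1$.

**Assumption 1.** $M_K\ge0$ for every $K\in\mathcal K$.

The further assumption $s>\bar E^\top r$ of [BR] is not needed.

### 2.1 Solution to problem (1)

When the optimal cost is finite for all $x_0\ge0$, it equals $p^\top x_0$ (Ohlin et al., 2024a), where
$$p=s+A^\top p+\sum_{i=1}^n\min\{r_i+B_i^\top p,0\}E_i=\min_{K\in\mathcal K}\big(c_K+M_K^\top p\big).\tag{2}$$
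Since $E\ge0$, a single gain $K^*$ attains the minimum in all entries.

**Definition 1** ([BR]). For $\beta\ge1$, the set $\mathcal M_\beta$ consists of the plants satisfying Assumption 1 for which (2) has a solution with $s\le p\le\beta\mathbf 1$.

### 2.2 Model-free optimality via the $Q$-factor

For $q=(q^x,q^u)\in\mathbb R^{n+m}$, define
$$P(q)\triangleq q^x+\sum_{i=1}^n\min\{q_i^u,0\}E_i,\qquad \delta(q;z,y)\triangleq(c-q)^\top z+P(q)^\top y .$$
Thus $\delta$ is the Bellman residual of a transition from $z$ to $y$. Let $K(q)\in\mathcal K$ be a greedy gain, so that $P(q)=q^x+K(q)^\top q^u$. The optimal parameter $q^*\triangleq(s+A^\top p,\ r+B^\top p)$ satisfies
$$P(q^*)=p,\qquad \delta(q^*;z,Ax+Bu+w)=p^\top w.\tag{3}$$

### 2.3 Problem formulation

The plant $(A,B)\in\mathcal M_\beta$ is unknown and evolves as
$$x(t+1)=Ax(t)+Bu(t)+w(t).\tag{4}$$
The disturbance may depend on the whole past, including $u(t)$. Throughout, it is assumed to keep the state nonnegative. We consider two settings.

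**Accurate estimates.** Estimates $\hat A(t)=A+\tilde A(t)$ and $\hat B(t)=B+\tilde B(t)$ are available, with
$$\|\tilde A(t)+\tilde B(t)K\|\le\rho\qquad\text{for all }K\in\mathcal K,\ t\ge t_0.\tag{5}$$
This follows from the condition $\|\tilde A\|+\|E\|\|\tilde B\|\le\rho$ used in the proofs of [BR]. (Their statement attaches $\|E\|$ to the other term; the two agree for $E=I$.) Their data-driven equation is (2) for the least-squares model.

To *refresh* the gain at time $t$ means to find a solution $p(t)\ge0$ of (2) for $(\hat A(t),\hat B(t))$ and adopt a minimizing gain $K(t)$. At other times, or if no solution exists, the gain is kept. The input is $u(t)=K(t)x(t)$. A probing signal is covered by including its effect in $w$, as in [BR, Corollary 1].

**No excitation.** No estimates are given, and we assume only the following.

**Assumption 2.** For a known $\kappa\ge1$, we have $\|Ax+Bu\|\le\kappa\|x\|$ on $\mathcal Z$. Moreover $w=w^\circ+v$, where $v$ is arbitrary and the unmodeled dynamics $w^\circ$ satisfy
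$$|p^\top w^\circ(t)|\le\varepsilon\,\ell(t),\qquad \|Ax(t)+Bu(t)+w^\circ(t)\|\le\kappa\|x(t)\|.$$

**Remark 1.** The gain bound $\|w^\circ(t)\|\le\rho\|x(t)\|$ implies Assumption 2 with $\varepsilon=\rho\beta$ and any $\kappa\ge\max\{1,\rho+\max_K\|M_K\|\}$. The case $\kappa=1$ describes SSP flows in which only $v$ can increase the total mass.

### 2.4 A policy based on data-driven algebraic inequalities

Define
$$\mathcal Q\triangleq\{q:\ P(q)\le\beta\mathbf 1,\ \ c^\top z\le q^\top z\le(1+\beta\kappa)\,c^\top z\ \text{ for all }z\in\mathcal Z\}.$$
Under Assumption 2 this set contains $q^*$, because $0\le p^\top(Ax+Bu)\le\beta\kappa\|x\|$ on $\mathcal Z$. For $q\in\mathcal Q$, $x\ge0$ and $z=(x,K(q)x)$,
$$\|x\|\le c^\top z\le q^\top z=P(q)^\top x\le\beta\|x\|.\tag{6}$$

Fix tolerances $0<\mu<\sigma<1$. The policy stores a list $\mathcal D$ of transitions, initially empty, and a solution $q$ of
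$$\text{minimize }P(q)^\top x_0\quad\text{over }q\in\mathcal Q\text{ with }|\delta(q;z,y)|\le\mu\,c^\top z\text{ for all }(z,y)\in\mathcal D.\tag{7}$$
At time $t$ it proceeds as follows.

1. Apply $u(t)=K(q)x(t)$ and observe $x(t+1)$.
2. If $\delta(q;z(t),x(t+1))\le\sigma\ell(t)$, change nothing.
3. Otherwise make an *update*. Append $(z(t),x(t+1))$ to $\mathcal D$. If (7) is now infeasible, empty $\mathcal D$; this is a *reset*. Then solve (7) again.

Program (7) splits into finitely many linear programs, one for each greedy gain. Its objective is nonnegative, so the minimum is attained whenever it is feasible.

## 3. Main results

We start with three supporting lemmas. The first is a standard comparison principle; compare [BR, Lemma 2].

**Lemma 1.** *Let $(A,B)\in\mathcal M_\beta$, $\alpha>0$ and $\xi\in\mathbb R^n_+$.*

*(i) If $\xi\ge\alpha c_K+M_K^\top\xi$ for some $K\in\mathcal K$, then $\xi\ge\alpha p$.*

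*(ii) If $\xi\le\alpha c_{K^*}+M_{K^*}^\top\xi$, then $\xi\le\alpha p$.*

**Proof.** See Appendix A.1. ∎

Put $d\triangleq2n+m$, $d_k\triangleq\binom{d+k-1}{k}$, $\zeta\triangleq(\mu/\sigma)^2$ and $R\triangleq\beta(1+\beta\kappa)$. Let $k$ be the least positive integer with $7d_k\zeta^k\le1$, and define
$$N\triangleq\big\lfloor 2k\,d_k\log(R\sigma/\mu^2)\big\rfloor .\tag{8}$$

**Remark 2.** For $0<y<1$ we have $d_ky^k\le\sum_jd_jy^j=(1-y)^{-d}$. Taking $y=2\zeta/(1+\zeta)$ gives
$$d_k\zeta^k\le\Big(\frac{1+\zeta}2\Big)^k\Big(\frac{1+\zeta}{1-\zeta}\Big)^d .$$
Hence $k$ exists for every $\zeta<1$, and $k=O(1+d\zeta)$ for $\zeta\le1/4$. Since $d_1=d$ and $d_k\le\zeta^{-k}$,
$$
N\le\begin{cases}2d\log(R/\mu^2),&\zeta\le1/(7d),\\[2pt] \exp\big(O((1+d\zeta)\log(1/\zeta))\big)\log(R/\mu^2),&\zeta\le1/4.\end{cases}\tag{9}
$$

**Lemma 2.** *Let $F\in\mathbb R^{M\times M}$ have rank at most $d$. Suppose that $|F_{ij}|\le R$ and $F_{ii}\ge\sigma$ for all $i,j$, and that $|F_{ij}|\le\mu$ for $j<i$. Then $M\le N$.*

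**Proof.** See Appendix A.2. ∎

**Lemma 3.** *Along any nonnegative state sequence, the policy of Section 2.4 makes at most $N$ consecutive updates that are not resets.*

**Proof.** See Appendix A.3. ∎

In particular, the memory of the policy does not grow with the length of the run.

### 3.1 Performance analysis with accurate estimates

**Theorem 1.** *Let $(A,B)\in\mathcal M_\beta$, let (5) hold with $2\rho\beta<1$, and put $\eta\triangleq\rho\beta/(1-\rho\beta)$.*

*(i) For $t\ge t_0$, equation (2) for the estimated model has a nonnegative solution. Every such solution $p(t)$, with any minimizing gain $K(t)$, satisfies*
$$(1-\eta)p\le p(t)\le(1+\eta)p,\tag{10}$$
$$s+A^\top p+K(t)^\top(r+B^\top p)\le\frac{p}{1-2\rho\beta}.\tag{11}$$

*(ii) Let $\mathcal R$ be any set of refresh times, and let $t_1\in\mathcal R$ with $t_1\ge t_0$. For all $T>t_1$,*
$$(1-2\rho\beta)\sum_{t=t_1}^{T-1}\ell(t)\le p^\top x(t_1)+\sum_{t=t_1}^{T-1}p^\top|w(t)|+2\rho\beta\sum_{t\in\mathcal R,\ t_1<t<T}p^\top x(t).\tag{12}$$

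**Proof.** See Appendix A.4. ∎

**Corollary 1.** *Under the same hypotheses, refresh at each time with probability $\pi\in(0,1]$, independently of the past and of the current state. Let $t_1$ be the first refresh time from $t_0$ on, and put $\gamma\triangleq1-2\rho\beta(1+\pi\beta)$. Conditionally on the history up to $t_1$,*
$$\gamma\,\mathbb E\sum_{t=t_1}^{T-1}\ell(t)\le p^\top x(t_1)+\mathbb E\sum_{t=t_1}^{T-1}p^\top|w(t)|.\tag{13}$$

**Proof.** See Appendix A.4. ∎

**Remark 3.** The constants in (10) are those of [BR, Theorem 1]. Our proof adds existence and does not require the estimated model to be positive. Inequality (11) removes the term $\rho\beta^2\|A+|B|\bar E\|$ from [BR, Theorem 2].

For $\pi=1$, Corollary 1 concerns the controller of [BR] itself and removes the cubic term in $\beta$ from its cost bound. As $\pi\to0$, the constant $\gamma$ tends to $1-2\rho\beta$, at the price of an expected wait below $1/\pi$ until $t_1$.

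**Proposition 1.** *Let $\beta\ge1$ and $\rho>0$.*

*(i) If $2\rho\beta<1$, none of the constants in (10) and (11) can be improved.*

*(ii) Let $n=1$, $E=s=1$ and $r=0$. Suppose a possibly randomized policy guarantees (13) with $t_1=t_0$ and some constant $\gamma$, for all $T$, all plants in $\mathcal M_\beta$, all estimates satisfying (5), and all disturbances. Then*
$$\gamma\le\max\{1-2\rho\beta,0\}+2\rho\beta/m .$$

**Proof.** See Appendix A.5. ∎

### 3.2 Performance analysis without excitation

As in the experiment of [BR], a run may consist of $H$ episodes of arbitrary lengths $T_h$. Each episode starts at $x_0$, and the policy keeps $q$ and $\mathcal D$ between episodes.

**Theorem 2.** *Let $(A,B)\in\mathcal M_\beta$, and let Assumption 2 hold with $\varepsilon\le\mu$. Apply the policy of Section 2.4. Let $N$ be as in (8), and put $G\triangleq1$ if $\kappa=1$ and $G\triangleq(\beta\kappa)^N$ otherwise.*

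*(i) If $v=0$, there are at most $N$ updates in the whole run, and for every $H$,*
$$(1-\sigma)\sum_{h=1}^H\sum_{t=0}^{T_h-1}\ell_h(t)\le H\,p^\top x_0+\beta NG\,\|x_0\|.\tag{14}$$

*(ii) If $\varepsilon<\mu$, then along a single trajectory, for every $v$ and every $T$,*
$$(1-\sigma)\sum_{t=0}^{T-1}\ell(t)\le\beta(N+1)G\left(\|x_0\|+\frac{3\beta\kappa G}{\mu-\varepsilon}\sum_{t=0}^{T-1}\|v(t)\|\right).\tag{15}$$

**Proof.** See Appendix A.6. ∎

**Remark 4.** Inequality (15) has the form of [BR, Corollary 1]. Its constant depends on the dimension, but it holds from time zero and needs no condition on the data. By Remark 1, every $\rho\beta<1$ is covered by choosing $\rho\beta<\mu<\sigma<1$.

**Remark 5.** If $v=0$ and $\varepsilon<1$, finite cost along a trajectory requires no prior bounds. Start with design values $\beta=\|s\|_\infty$ and $\kappa=1$, so that $c\in\mathcal Q$. At each reset, double both and halve $1-\mu$ and $1-\sigma$. By (3), resets stop at the latest when $q^*\in\mathcal Q$ and $\mu\ge\varepsilon$. Lemma 3 then leaves finitely many updates, and (18) below bounds the remaining cost.

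The next theorem shows that the margin, the factor $1-\sigma$, and the rapid growth of $N$ and $G$ all reflect limitations of the problem.

**Theorem 3.** *Let $\beta\ge1$, $\rho>0$, $0<\sigma<1$ and $n\ge1$. Policies may be randomized.*

*(i) Take any plant in $\mathcal M_\beta$, any $x_0\ne0$ and any policy, even one that knows the plant. The disturbance $w(t)=\varepsilon\ell(t)\mathbf 1/(p^\top\mathbf 1)$ makes the total cost at least $p^\top x_0/(1-\varepsilon)$ if $0\le\varepsilon<1$, and infinite if $\varepsilon\ge1$.*

*In (ii) and (iii), take $E=I$, $s=\mathbf 1$, $r=0$, $x_0=\mathbf 1/n$ and $m_i=J-1$. For every policy there are a plant in $\mathcal M_\beta$ and a disturbance with $\|w(t)\|\le\rho\|x(t)\|$, satisfying Assumption 2 with $v=0$, $\varepsilon=\rho\beta$ and the stated $\kappa$, such that the stated inequality holds with probability at least $1/2$.*

*(ii) Let $\kappa=1$, $J=\lceil2/(1-\sigma)\rceil$, $L=\lceil J\beta\log(8/\sigma)\rceil$ and $H=\big\lfloor\frac1{4L}\exp\big(\frac{n(\rho\beta)^2}{2\sigma^2}\big)\big\rfloor$. Then*
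$$(1-\sigma)\sum_{h=1}^H\sum_{t=0}^{L-1}\ell_h(t)\ge H\,p^\top x_0+\frac{\beta\sigma}{6}H .$$

*(iii) Let $\kappa=3$, $J=3$ and $T=\lfloor\frac14\exp(n\rho^2/2)\rfloor$. Then $\|x(T)\|\ge(4/3)^T$.*

**Proof.** See Appendix A.7. ∎

**Remark 6.** In (14), $\sigma$ can be arbitrarily close to $\varepsilon$. By (i), the resulting cost per episode is optimal in the limit for each individual plant, whenever $\kappa$ admits that disturbance. For the scalar plant $A=1-1/\beta$, $B=0$ with $r=0$, the disturbance is $w=\rho x$ with $\rho\beta=\varepsilon$. Thus the margin $\rho\beta<1$ is exact, even for $\kappa=1$. By (iii), for fixed $\rho$ and $\kappa=3$, an overshoot doubly exponential in $n$ cannot be avoided.

**Corollary 2.** *Fix $\beta$ and $\sigma$, and let $0<\rho\beta\le\sigma/2$. Consider all problems with $2n+m\le d$, $\kappa=1$, $v=0$, $\|x_0\|=1$ and $\|w(t)\|\le\rho\|x(t)\|$. Let $C^*$ be the infimum of the constants that policies not knowing the plant can guarantee in place of $\beta NG\|x_0\|$ in (14). Then*
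$$c_1\,d(\rho\beta)^2-c_2\ \le\ \log(1+C^*)\ \le\ c_3\Big(d(\rho\beta)^2\log\frac1{\rho\beta}+\log d\Big),$$
*where $c_1,c_2,c_3>0$ depend only on $\beta$ and $\sigma$.*

**Proof.** For the upper bound, use (14) and (9) with $\mu=\max\{\rho\beta,\sigma/\sqrt{7d}\}$, so that $1/(7d)\le\zeta\le1/4$. For the lower bound, use Theorem 3(ii) with $n=\lfloor d/(J+1)\rfloor$, which gives $C^*\ge\beta\sigma H/6$. The case $n=0$ is absorbed in $c_2$. ∎

## 4. Numerical example

After scaling the cost, the SSP instance of [BR] has $E=I$, $(m_1,m_2,m_3)=(1,2,1)$, $s=\mathbf 1$, $r=\frac13\mathbf 1$ and
$$A=\begin{bmatrix}0.4&0&0\\0&0.6&0\\0.4&0.4&0.4\end{bmatrix},\qquad B=\begin{bmatrix}-0.4&0.3&0&0.2\\0.4&-0.6&-0.5&0.2\\0&0.3&0&-0.4\end{bmatrix}.$$
Equation (2) is solved by $p=(25/9,\,20/9,\,5/3)$, so we take $\beta=25/9$. Here $\|A+|B|\bar E\|=2.7$, and the second entry of $s-\bar E^\top r$ is $1/3$. Hence [BR, Corollary 1] requires $\rho(2\beta^2+2.7\beta^3)<1/3$.

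| Result | Meaning of $\rho$ | Limit of certified $\rho$ |
|---|---|---|
| [BR, Corollary 1] | estimation error | below $0.0046$ |
| Corollary 1, $\pi=1$ | estimation error | $81/1700\approx0.048$ |
| Corollary 1, $\pi\to0$ | estimation error | $0.18$ |
| Theorem 2, $\mu\to1$ | gain of unmodeled dynamics | $0.36$ |

The two meanings agree when $w=\Delta z$ for a fixed matrix $\Delta$, since unregularized least squares on exciting data then has error exactly $\Delta$.

## 5. Conclusion

Under per-step bounds on the unmodeled dynamics, the class $\mathcal M_\beta$ can be controlled adaptively and without excitation up to the margin available for known plants. Ignorance of the plant costs a transient. For SSP flows, its worst case changes from polynomial to superpolynomial near $\rho\beta=d^{-1/2}$.

Two questions remain open. The exponents in Corollary 2 differ by a factor $\log(1/(\rho\beta))$. Also, (7) is nonconvex, and we do not know whether a polynomial-time policy achieves the bounds of Theorem 2.

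## Appendix A. Proofs

### A.1 Proof of Lemma 1

In (i) we have $\xi>0$ and $M_K^\top\xi<\xi$, so the nonnegative matrix $M_K$ is Schur stable. By (2), $p\le c_K+M_K^\top p$. Therefore
$$\xi-\alpha p\ge M_K^\top(\xi-\alpha p)\ge\dots\ge(M_K^\top)^j(\xi-\alpha p)\to0 .$$
In (ii), the identity $p=c_{K^*}+M_{K^*}^\top p$ shows in the same way that $M_{K^*}$ is Schur stable. Now iterate $\xi-\alpha p\le M_{K^*}^\top(\xi-\alpha p)$. ∎

### A.2 Proof of Lemma 2

Write $F_{ij}$ as an inner product in $\mathbb R^d$ and expand its $k$-th power in the $d_k$ monomials of degree $k$. This shows that the matrix with entries $F_{ij}^k$ has rank $\nu$ with $1\le\nu\le d_k$. Factor it as $F_{ij}^k=a_i^\top b_j$ with $a_i,b_j\in\mathbb R^\nu$.

Choose $\nu$ of the $b_j$ with largest absolute determinant, and change coordinates so that they are the unit vectors. Cramer's rule gives $\|b_j\|_\infty\le1$ for all $j$. Each coordinate of $a_i$ is now one of the numbers $F_{ij}^k$, so $\|a_i\|_\infty\le R^k$.

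Put $\lambda\triangleq\nu^{-1}(\mu/R)^{2k}\le1$ and define
$$S_0=\lambda I,\qquad S_i=\frac{\nu S_{i-1}+b_ib_i^\top}{\nu+1}.$$
The matrix $S_{i-1}$ is a convex combination of $S_0$ and the matrices $b_jb_j^\top$ with $j<i$. Each of these has quadratic form at most $\mu^{2k}$ at $a_i$. By Cauchy–Schwarz,
$$\sigma^{2k}\le(a_i^\top b_i)^2\le(a_i^\top S_{i-1}a_i)(b_i^\top S_{i-1}^{-1}b_i)\le\mu^{2k}\,b_i^\top S_{i-1}^{-1}b_i .$$
Thus $b_i^\top S_{i-1}^{-1}b_i\ge\zeta^{-k}\ge7\nu$, and
$$\frac{\det S_i}{\det S_{i-1}}=\Big(1+\frac1\nu\Big)^{-\nu}\Big(1+\frac{b_i^\top S_{i-1}^{-1}b_i}{\nu}\Big)\ge\frac8{\mathrm e}>\mathrm e .$$
The diagonal entries of $S_M$ are at most one, so Hadamard's inequality gives $\mathrm e^M\lambda^\nu\le\det S_M\le1$. Using $\nu\le d_k\le(\sigma/\mu)^{2k}$, we obtain
$$M\le\nu\log\big(\nu(R/\mu)^{2k}\big)\le2k\,d_k\log(R\sigma/\mu^2).\qquad∎$$

### A.3 Proof of Lemma 3

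Consider $M$ updates that start from an empty list, none of them a reset. Let $(z_i,y_i)$ be the transition stored at the $i$-th update, and let $q_i$ be the parameter in use when it occurred.

Program (7) is feasible after update $j$, say at $q'$. By (6) and the definition of $\mathcal Q$,
$$\|y_j\|\le P(q')^\top y_j\le(q'-c)^\top z_j+\mu\,c^\top z_j\le(1+\beta\kappa)\,c^\top z_j .$$
If $c^\top z_j=0$, then $z_j=0$ and $y_j=0$, which would not have triggered an update. We may therefore define
$$F_{ij}\triangleq\frac{\delta(q_i;z_j,y_j)}{c^\top z_j}=\frac{(c-q_i)^\top z_j+P(q_i)^\top y_j}{c^\top z_j}.$$
This is an inner product in $\mathbb R^{2n+m}$, so $F$ has rank at most $d$. The bound on $y_j$ and the definition of $\mathcal Q$ give $-\beta\kappa\le F_{ij}\le R$. The update test gives $F_{ii}>\sigma$, and the constraints in (7) give $|F_{ij}|\le\mu$ for $j<i$. Lemma 2 yields $M\le N$. ∎

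### A.4 Proofs of Theorem 1 and Corollary 1

Note that $\eta<1$, $\rho\beta(1+\eta)=\eta$ and $(1-\eta)/(1+\eta)=1-2\rho\beta$. Fix $t\ge t_0$ and write $\hat M_K=\hat A(t)+\hat B(t)K$. By (5) and $c_K\ge\mathbf 1$,
$$|(\hat M_K-M_K)^\top\xi|\le\rho\|\xi\|_\infty\,c_K\qquad\text{for all }\xi\text{ and all }K\in\mathcal K.\tag{16}$$

**(i)** If $(1-\eta)p\le\xi\le(1+\eta)p$, then $\rho\|\xi\|_\infty\le\eta$. Since $M_K\ge0$, (16) gives
$$(1-\eta)(c_K+M_K^\top p)\le c_K+\hat M_K^\top\xi\le(1+\eta)(c_K+M_K^\top p).$$
Minimizing over $K$ shows that the continuous map $\xi\mapsto\min_K(c_K+\hat M_K^\top\xi)$ sends this box into itself. Brouwer's theorem gives a solution.

Now let $p(t)\ge0$ be any solution, and put $\eta'=\rho\|p(t)\|_\infty$. By (16),
$$p(t)\le(1+\eta')c_{K^*}+M_{K^*}^\top p(t),$$
so $p(t)\le(1+\eta')p$ by Lemma 1(ii). Hence $\eta'\le(1+\eta')\rho\beta$, that is, $\eta'\le\eta$. This proves the upper bound in (10).

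Applying (16) at $K(t)$ gives
$$p(t)\ge(1-\eta)c_{K(t)}+M_{K(t)}^\top p(t).\tag{17}$$
Lemma 1(i) gives the lower bound in (10). Inserting both bounds into (17) yields
$$(1-\eta)\big(c_{K(t)}+M_{K(t)}^\top p\big)\le(1+\eta)p,$$
which is (11).

**(ii)** Split $[t_1,T)$ at the refresh times, and let $[\tau,\tau')$ be one of the intervals. By (4), (17) and $x(t)\ge0$, on this interval
$$(1-\eta)\ell(t)+p(\tau)^\top x(t+1)\le p(\tau)^\top x(t)+p(\tau)^\top|w(t)|.$$
Sum over the interval, apply (10), and divide by $1+\eta$:
$$(1-2\rho\beta)\Big(\sum_{t=\tau}^{\tau'-1}\ell(t)+p^\top x(\tau')\Big)\le p^\top x(\tau)+\sum_{t=\tau}^{\tau'-1}p^\top|w(t)|.$$
Adding these inequalities and dropping the nonnegative term at time $T$ proves (12).

**Corollary 1.** We may assume that the right side of (13) is finite. Then all expectations are finite, because $\mathcal K$ is finite. For $t>t_1$, independence gives
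$$\mathbb E\big[\mathbb 1_{\{t\in\mathcal R\}}\,p^\top x(t)\big]=\pi\,\mathbb E\,p^\top x(t)\le\pi\beta\,\mathbb E\,\ell(t).$$
Taking expectations in (12) gives (13). ∎

### A.5 Proof of Proposition 1

Put $a=1-1/\beta$.

**(i)** Let $n=2$, $m_1=m_2=1$, $E=I$, $s=\mathbf 1$, $r=0$ and $g=(1-2\rho\beta)^{-1}-1/\beta$. Take
$$A=aI,\quad B=\begin{bmatrix}-a&0\\ g&0\end{bmatrix},\quad\tilde A=\begin{bmatrix}\rho&-\rho\\0&0\end{bmatrix},\quad\tilde B=\begin{bmatrix}-2\rho&0\\0&0\end{bmatrix}.$$
Then $p=\beta\mathbf 1$, and (5) holds. The vector $\hat p=\beta(1+\eta,\,1-\eta)$ satisfies $\rho\hat p_1=\eta$ and
$$1+a\hat p_1+\eta=\hat p_1=1+g\hat p_2-\eta,\qquad 1+a\hat p_2-\eta=\hat p_2 .$$
So $\hat p$ solves the estimated equation and attains both bounds in (10). Full actuation at the first node is a minimizing gain. For it, the first entry of the left side of (11) is $1+g\beta=\beta/(1-2\rho\beta)$.

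**(ii)** For $j=1,\dots,m$, let $A=a+2\rho$ and $B=-2\rho e_j^\top$. Each of these plants has $p=\beta$. The estimates $\hat A=A$ and $\hat B=-\rho\mathbf 1^\top$ satisfy (5) for all of them.

Take $x(t_0)=1$ and $w(t)=2\rho\,e_j^\top u(t)$. Then $x(t+1)=Ax(t)$, so the observations, and hence the law of the inputs, do not depend on $j$. Since $\mathbf 1^\top u\le x$, for each $T$ some $j$ satisfies $\mathbb E\sum_te_j^\top u(t)\le\frac1m\sum_tx(t)$. For this plant, (13) gives
$$\Big(\gamma-\frac{2\rho\beta}m\Big)\sum_{t=0}^{T-t_0-1}A^t\le\beta .$$
As $T\to\infty$, the sum tends to $\beta/(1-2\rho\beta)$ if $2\rho\beta<1$, and to infinity otherwise. ∎

### A.6 Proof of Theorem 2

Cut the run into *segments* after every update and at the end of every episode. On a segment $\{\tau,\dots,\tau'\}$ the parameter $q$ is constant. Put $V(t)=P(q)^\top x(t)$, which equals $q^\top z(t)$ on the segment.

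For $\tau\le t<\tau'$ there is no update, so
$$(1-\sigma)\ell(t)\le V(t)-V(t+1).$$
At the last step, (6) gives $\ell(\tau')\le V(\tau')$. Consequently,
$$(1-\sigma)\sum_{t=\tau}^{\tau'}\ell(t)\le P(q)^\top x(\tau)\le\beta\|x(\tau)\|.\tag{18}$$

Also $\|x(\tau')\|\le V(\tau')\le V(\tau)\le\beta\|x(\tau)\|$. By Assumption 2,
$$\|x(\tau'+1)\|\le\beta\kappa\|x(\tau)\|+\|v(\tau')\|.$$
Let $t\le t'$ be segment starts in one episode, at most $N$ segments apart. Iterating the last inequality gives, for $\kappa>1$,
$$\|x(t')\|\le G\Big(\|x(t)\|+\sum_{i=t}^{t'-1}\|v(i)\|\Big).\tag{19}$$
For $\kappa=1$, (19) holds with $G=1$, since $\|x(i+1)\|\le\|x(i)\|+\|v(i)\|$ at every step.

**(i)** By (3) and $\varepsilon\le\mu$, the parameter $q^*$ is always feasible in (7). There is therefore no reset, and Lemma 3 allows at most $N$ updates. Moreover, every selected $q$ satisfies $P(q)^\top x_0\le p^\top x_0$.

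By (18), the first segment of each episode contributes at most $p^\top x_0$ to the left side of (14). There are at most $N$ other segments. By (18) and (19), each contributes at most $\beta G\|x_0\|$. This proves (14).

**(ii)** Cut $[0,T)$ into *cycles* after every reset. Let cycle $j$ start at $\tau_j$, and let $W_j$ be the sum of $\|v(t)\|$ over it. By Lemma 3, a cycle has at most $N+1$ segments. Hence (18) and (19) give
$$(1-\sigma)\sum_{t\in\text{cycle }j}\ell(t)\le\beta(N+1)G\big(\|x(\tau_j)\|+W_j\big).\tag{20}$$

Suppose cycle $j$ ends with a reset. Then $q^*$ violates the constraint of a transition stored at some time $t$ in that cycle. By (3), $|p^\top w(t)|>\mu\ell(t)$, and so
$$\beta\|v(t)\|\ge(\mu-\varepsilon)\ell(t)\ge(\mu-\varepsilon)\|x(t)\|.$$
It follows that
$$\|x(t+1)\|\le\kappa\|x(t)\|+\|v(t)\|\le\frac{2\beta\kappa}{\mu-\varepsilon}\|v(t)\|.$$
Time $t+1$ starts a segment and lies at most $N$ segments before $\tau_{j+1}$. By (19),
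$$\|x(\tau_{j+1})\|\le\frac{2\beta\kappa G}{\mu-\varepsilon}\,W_j .$$
Insert this into (20), sum over the cycles, and use $1\le\beta\kappa G/(\mu-\varepsilon)$. This proves (15). ∎

### A.7 Proof of Theorem 3

**(i)** On $\mathcal Z$ we have $q^{*\top}z\ge P(q^*)^\top x=p^\top x$. Therefore
$$p^\top x(t+1)=q^{*\top}z(t)-(1-\varepsilon)\ell(t)\ge p^\top x(t)-(1-\varepsilon)\ell(t).$$
If the total cost is finite, then $x(t)\to0$. Summation gives $(1-\varepsilon)\sum_t\ell(t)\ge p^\top x_0>0$, and both claims follow.

**Construction for (ii) and (iii).** Put $u_{iJ}\triangleq x_i-\sum_{j<J}u_{ij}$, so that node $i$ divides its mass among $J$ options. Let $a=1-1/\beta$ and $b>0$. For a hidden vector $(j_1,\dots,j_n)\in\{1,\dots,J\}^n$, define the linear plant
$$Ax+Bu=\frac{\mathbf 1}{n}\Big((a+b)\mathbf 1^\top x-b\sum_{i=1}^nu_{ij_i}\Big).$$
Column $i$ of $M_K$ is nonnegative. It sums to $a$ if $K$ selects option $j_i$, and to $a+b$ otherwise. Hence $p=\beta\mathbf 1$ solves (2), and the plant belongs to $\mathcal M_\beta$.

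Put $g=a+b(1-1/J)$. Let $w=gx-Ax-Bu$ whenever this vector has norm at most $\rho\|x\|$, and let $w=0$ otherwise. The state stays nonnegative, and Assumption 2 holds for every $\kappa\ge\max\{1,a+b\}$.

Fix the random seed of the policy. Consider the reference run in which the policy is shown the states $x(t)=g^tx_0$ in every episode. Its inputs in this run do not depend on the hidden vector. At each step,
$$gx-Ax-Bu=b\,(f-1/J)\,x,\qquad f\triangleq\sum_{i=1}^nu_{ij_i}/\|x\|.$$

Draw the $j_i$ independently and uniformly. Then $f$ has mean $1/J$ and is a sum of $n$ independent terms in $[0,1/n]$. Hoeffding's inequality gives
$$\Pr\big(b\,|f-1/J|>\rho\big)\le2\exp(-2n\rho^2/b^2).$$
Over at most $\frac14\exp(2n\rho^2/b^2)$ steps, none of these events occurs with probability at least $1/2$. In that case, by induction, the actual run equals the reference run. Averaging over the seed gives a fixed hidden vector for which the two runs agree with probability at least $1/2$.

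**(ii)** Take $b=\min\{1,2\sigma\}/\beta$. Then $a+b\le1$ and $HL\le\frac14\exp(2n\rho^2/b^2)$. Write $g=1-\chi/\beta$, where
$$\chi=1-\min\{1,2\sigma\}(1-1/J)\ge1/J .$$
If $\sigma\le1/2$, then $J\ge3$ gives $1-\sigma-\chi\ge\sigma/3$. If $\sigma>1/2$, then $1/J\le(1-\sigma)/2$ gives $1-\sigma-\chi\ge(1-\sigma)/2$. In both cases $(1-\sigma)/\chi\ge1+\sigma/3$.

Furthermore, $g^L\le\exp(-L/(J\beta))\le\sigma/8$. Each episode of the reference run thus satisfies
$$(1-\sigma)\sum_{t=0}^{L-1}g^t=\frac{(1-\sigma)\beta}{\chi}(1-g^L)\ge\beta\Big(1+\frac\sigma3\Big)\Big(1-\frac\sigma8\Big)\ge\beta+\frac{\beta\sigma}6 .$$
Since $p^\top x_0=\beta$, summing over the episodes proves (ii).

**(iii)** Take $b=2$ and $J=3$. Then $a+b\le3$, $g\ge4/3$ and $T\le\frac14\exp(2n\rho^2/b^2)$. In the reference run, $\|x(T)\|=g^T\ge(4/3)^T$. ∎
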